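# EUCLIDEAN PLANES AND MANN'S ALGORITHM FOR LIPSCHITZ PSEUDOCONTRACTIONS IN GENERAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real Banach space $X$, let $\gamma(X)\ge1$ be the factorization constant of the identity of the Euclidean plane through $X$. Suppose that $\gamma(X)>1$, and let $T$ be a Lipschitz pseudocontraction of a closed convex set that lies in no closed hyperplane. We prove that Mann's algorithm, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, drives the residual $\|x_n-Tx_n\|$ to the minimal displacement of $T$. No strict convexity, smoothness, reflexivity or compactness is assumed. The constant is sharp: $\gamma(X)$ is the infimum of the distortions of the norm under which this conclusion can fail. If $T$ has a fixed point, weak or strong convergence follows under the customary additional assumptions.

*2020 Mathematics Subject Classification*: 47H09, 47J26, 47H20, 46B08.

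*Key words and phrases*: Mann's algorithm, Pseudocontraction, Asymptotic regularity, Euclidean plane, Contractive projection.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $X$ and let $T:C\to C$. The simplest explicit method for finding a fixed point of $T$ is Mann's algorithm [1],

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\quad n\ge0, \tag{1.1}$$

where $x_0\in C$ and $(\alpha_n)\subset[0,1]$. For nonexpansive $T$, its theory rests on a fact valid in every Banach space. If $\sum\alpha_n=\infty$ and $\sup\alpha_n<1$, then

$$\lim_{n\to\infty}\|x_n-Tx_n\|=d(T):=\inf_{y\in C}\|y-Ty\|. \tag{1.2}$$

This is due to Ishikawa [2] for bounded orbits and to Borwein, Reich and Shafrir [3] in general.

For Lipschitz pseudocontractions, (1.2) is false. Chidume and Mutangadura [4] gave a counterexample on a disc in the Euclidean plane. Yao, Colao, Marino and Xu [5] used the same mapping to defeat two further explicit algorithms, and accordingly treated general pseudocontractions by an implicit one. Other remedies are to assume strict pseudocontractivity [6], to add a second step [7], or to add a slowly varying regularization [8]. It has become customary to regard (1.1) as unsuitable for Lipschitz pseudocontractions.

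This paper shows that the failure is caused by the Euclidean plane. Put

$$\gamma(X)=\inf\{\|U\|\|V\|:\ U:\ell_2^2\to X,\ V:X\to\ell_2^2\text{ bounded linear},\ VU=I\}, \tag{1.3}$$

with $\gamma(X)=\infty$ if $\dim X<2$. Thus $\gamma(X)=1$ means that $X$ contains almost Euclidean planes that are almost contractively complemented.

We have two aims. The first is to prove (1.2) for all Lipschitz pseudocontractions, provided that $\gamma(X)>1$, that $C$ lies in no closed hyperplane, and that $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ (Theorem 4.1). On bounded sets, the rate depends on the space only through $\gamma(X)$. The second is to show that $\gamma(X)$ is exactly the distance from $X$ to the norms in which this conclusion fails (Theorem 4.3).

The hypothesis $\gamma(X)>1$ holds in every Banach lattice that is $p$-convex with constant one for some $p>2$, or $q$-concave with constant one for some $q<2$. This covers the real spaces $L_p$ with $p\ne2$, and also spaces such as $L_\infty(L_3)$ and $L_1(L_{3/2})$, which are neither reflexive nor strictly convex.

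Complemented Euclidean planes entered this subject with Lyubich's work [9] on linear contractions in finite dimensions. Glück [10] extended the linear theory to semigroups on infinite-dimensional spaces, using conditions on ultrapowers. The closest nonlinear result known to us is that of Lemmens and van Gaans [11]. It states that, in a finite-dimensional strictly convex space with no contractively complemented Euclidean plane, bounded orbits of nonexpansive self-mappings of the space converge to periodic orbits. Duvall and Sontag [12] treat related finite-dimensional flows.

These nonlinear arguments use compactness to obtain a limit set, and strict convexity to make the dynamics affine on it. Neither tool is available here. Instead, we replace a long piece of a trajectory by a product of *different* linear contractions. The product carries the velocity forward, and its adjoint carries a norming functional of a chord backward. When $\gamma(X)>1$, this functional cannot detect acceleration. It follows that the limiting length of a chord grows linearly with the elapsed time, which gives (1.2).

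Several ingredients are borrowed. Lemma 3.1 is a version of the highest-frequency argument of [9, 10]. The averaging in Lemma 3.4 follows Lindenstrauss [13]. The limit space in Lemma 3.3 is a nonautonomous form of the one in Vũ's proof [14] of the Katznelson–Tzafriri theorem. The geometric picture was suggested by the role of parallel transport in [15].

Section 2 collects preliminaries. Section 3 treats the continuous version of (1.1) and contains the main argument. Section 4 deals with Mann's algorithm, sharpness and examples. Section 5 gives a strongly convergent anchored algorithm in uniformly smooth spaces.

Throughout:

- $Fix(T)$ is the fixed point set of $T$;
- $\to$ and $\rightharpoonup$ denote strong and weak convergence;
- $X_C$ is the closed linear span of $C-C$, so that $X_C=X$ exactly when $C$ lies in no closed hyperplane.

## 2. PRELIMINARIES

All spaces are real. A linear operator is called *contractive* if its norm is at most one. For $T:C\to C$ we write $A=I-T$. The mapping $T$ is a *pseudocontraction* if

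$$\|x-y\|\le\|x-y+r(Ax-Ay)\|,\quad x,y\in C,\ r>0. \tag{2.1}$$

In a Hilbert space this is equivalent to $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$. When $T$ is Lipschitz, $K\ge1$ denotes a Lipschitz constant of $A$.

**Lemma 2.1.** *Let $T:C\to C$ be a Lipschitz pseudocontraction. For each $x\in C$, the problem $u'=-Au$, $u(0)=x$, has a unique $C^1$ solution $u:[0,\infty)\to C$. The semigroup $S(t)x=u(t)$ has the following properties.*

(1) *$S(t)$ is nonexpansive, $t\mapsto\|AS(t)x\|$ is nonincreasing, and $\|S(t)x-x\|\le t\|Ax\|$.*

(2) *$\|S(t)x-x+tAx\|\le\frac12Kt^2\|Ax\|$.*

(3) *$I-S(t)$ is Lipschitz with constant $Kt$.*

*Proof.* The equation $u(t)=e^{-t}x+\int_0^te^{s-t}Tu(s)\,ds$ is solved by Picard iteration among $C$-valued paths. If $w$ is the difference of two solutions, then (2.1) gives $\|w(t-r)\|\ge\|w(t)\|-o(r)$ as $r\downarrow0$. Hence $\|w\|$ is nonincreasing. Applying this to $u(\cdot+r)-u$ shows that $\|u'\|$ is nonincreasing, and (1) follows. Assertions (2) and (3) follow from (1) and $S(t)x-x=-\int_0^tAS(s)x\,ds$. ■

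Every bounded linear $D:Z\to Z^{**}$ extends to the operator $(D^*|_{Z^*})^*$ on $Z^{**}$. This extension is linear in $D$, preserves norms, and turns the canonical embedding into the identity. We denote it again by $D$.

**Lemma 2.2.** (1) *$\gamma(X^*)=\gamma(X)$.*

(2) *Every ultraproduct satisfies $\gamma((X_n)_{\mathcal U})\ge\inf_n\gamma(X_n)$.*

(3) *If $\iota:Z\to Y$ and $q:Y\to Z^{**}$ are contractive and $q\iota$ is the canonical embedding, then $\gamma(Z)\ge\gamma(Y)$.*

*Proof.* (1) Taking adjoints gives $\gamma(X^*)\le\gamma(X)$. Conversely, let $VU=I$ be a factorization through $X^*$ and let $\delta>0$. By local reflexivity [16], we can replace $V^*:\ell_2^2\to X^{**}$ by $W:\ell_2^2\to X$ with $\|W\|\le(1+\delta)\|V\|$ and $U^*W=U^*V^*=I$.

(2) Let $VU=I$ be a factorization through the ultraproduct. By local duality of ultraproducts [17, Theorem 7.3], a finite-dimensional subspace of $((X_n)_{\mathcal U})^*$ embeds $(1+\delta)$-isomorphically into $(X_n^*)_{\mathcal U}$ without changing its action on a given finite-dimensional subspace. So, at the cost of a factor $1+\delta$, we may assume that $U$ and $V$ are induced by operators $U_n$ and $V_n$. Since the unit circle is compact, along $\mathcal U$ we have $\|U_n\|\to\|U\|$, $\|V_n^*\|\to\|V\|$ and $V_nU_n\to I$. Now replace $V_n$ by $(V_nU_n)^{-1}V_n$.

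(3) If $VU=I$ through $Z$, then $(V^{**}q)(\iota U)=I$ through $Y$. ■

The next two lemmas are known and are used only in Sections 4 and 5. Recall that $X$ has *Opial's property* if $x_n\rightharpoonup x\neq y$ implies $\liminf\|x_n-x\|<\liminf\|x_n-y\|$.

**Lemma 2.3.** *Let $F:C\to C$ be nonexpansive.*

(1) ([18]) *If $X$ has Opial's property, $x_n\rightharpoonup x$ and $x_n-Fx_n\to0$, then $Fx=x$.*

(2) ([19]) *If $X$ is uniformly convex with a Fréchet differentiable norm and $C$ is bounded, then for each $x\in C$ the means $\frac1i\sum_{l<i}F^{k+l}x$ converge weakly, as $i\to\infty$ and uniformly in $k$, to a fixed point of $F$.*

(3) ([20, 21]) *Let $X$ be uniformly smooth with duality mapping $J$, let $Fix(F)\ne\emptyset$, and let $v\in C$. The path $z_s=sv+(1-s)Fz_s$ converges strongly, as $s\downarrow0$, to some $z\in Fix(F)$. Moreover, $\limsup_n\langle v-z,J(w_n-z)\rangle\le0$ for every bounded $(w_n)\subset C$ with $w_n-Fw_n\to0$.*

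**Lemma 2.4.** ([21]) *If $0\le a_{n+1}\le(1-\mu_n)a_n+\mu_n\sigma_n$, where $\mu_n\in(0,1)$, $\sum\mu_n=\infty$ and $\limsup\sigma_n\le0$, then $a_n\to0$.*

Finally, if $C$ is bounded and $T$ is a continuous pseudocontraction, then $d(T)=0$. Indeed, for $x\in C$ and $0<s<1$, the strong pseudocontraction $sx+(1-s)T$ has a fixed point $y_s$ by Deimling's theorem [22], and $\|Ay_s\|\le s\operatorname{diam}C$.

## 3. A CONTINUOUS ALGORITHM AND ITS RESIDUAL

In this section we prove a uniform version of (1.2) for the semigroup $S(t)$. We begin with three lemmas on linear operators.

**Lemma 3.1.** *Let $B\ne0$ be a bounded linear operator on a Banach space $W$ such that $\|e^{tB}\|\le1$ for all $t\in\mathbb R$. Then $\gamma(W)=1$.*

*Proof.* The spectrum of the complexification of $B$ lies in $i\mathbb R$ and is symmetric about $0$. Gelfand's theorem [23] says that an invertible operator with spectrum $\{1\}$ and bounded positive and negative powers is the identity. Applied to $e^{tB}$, it shows that the spectrum of $B$ is not $\{0\}$. After scaling $B$, we may assume that the spectrum lies in $[-i,i]$ and contains $i$. This boundary point is an approximate eigenvalue, so $I+B^2$ is not bounded below on $W$.

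The function $g(z)=(1+z^2)/(1+e^{\pi z})$ is holomorphic near $[-i,i]$, and $I+B^2=g(B)(I+e^{\pi B})$. The contractive operators

$$M_N=\frac1N\sum_{k=0}^{N-1}(-1)^ke^{k\pi B}$$

satisfy $\|(I+e^{\pi B})M_N\|\le2/N$. Hence $\|(I+B^2)M_N\|\to0$. We shall also use the identity

$$e^{tB}-(\cos t)I-(\sin t)B=\int_0^t\sin(t-\sigma)\,e^{\sigma B}(I+B^2)\,d\sigma. \tag{3.1}$$

Given $\delta>0$, choose $N$ with $\|(I+B^2)M_N\|\le\delta$. Then choose a unit vector $x$ with $\|(I+B^2)x\|\le\delta/N$. By (3.1), $\|M_Nx-x\|\le\pi\delta$. Let $f_0$ be a norming functional of $x$ and put $f=f_0\circ M_N$. Then

$$\|f\|\le1,\qquad f(x)\ge1-\pi\delta,\qquad\|f\circ(I+B^2)\|\le\delta.$$

Define

$$U(\xi,\zeta)=\xi x+\zeta Bx,\qquad Vy=(f(y),-f(By)).$$

Using (3.1) for $|t|\le\pi$, we get $\|U\|\le1+\pi\delta$ and $\|V\|\le1+\pi\delta$. The bound on $Vx$ forces $f(Bx)\to0$ as $\delta\to0$. Also $|f(B^2x)+f(x)|\le\delta$. Thus $VU\to I$ as $\delta\to0$, and $\gamma(W)=1$. ■

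**Lemma 3.2.** *For $\gamma_0>1$ and $\varepsilon>0$ there is $\theta_0>0$ with the following property. Suppose that $\gamma(W)\ge\gamma_0$, that $0<s\le\theta_0$, and that $G,H$ are contractive operators on $W$ with*

$$\|G-I\|\le s,\qquad\|G+H-2I\|\le s^2.$$

*Then $\|G-I\|\le\varepsilon s$.*

*Proof.* Otherwise there are counterexamples $W_n,G_n,H_n$ with $s_n\to0$. Put $B_n=(G_n-I)/s_n$ and $B_n'=(H_n-I)/s_n$. For $t\ge0$, the operator $e^{tB_n}=e^{-t/s_n}e^{tG_n/s_n}$ is contractive, and so is $e^{tB_n'}$. Moreover, $\varepsilon<\|B_n\|\le1$ and $\|B_n+B_n'\|\le s_n$. On an ultraproduct over a free ultrafilter, $(B_n)$ therefore induces an operator $B\neq0$ with $\|e^{tB}\|\le1$ for all real $t$. This contradicts Lemmas 3.1 and 2.2(2). ■

The next lemma is the key step. Its operators need not commute, and no recurrence is assumed.

**Lemma 3.3.** *For $\gamma_0>1$ and $\varepsilon>0$ there is $\theta>0$ such that, for each $s\in(0,\theta]$ and each integer $m\ge1$, some $N\ge2m$ has the following property. Let $\gamma(Y)\ge\gamma_0$. Let $D_k$ be contractive operators on $Y$, and let $v_k\in Y$ and $\ell_k\in Y^*$ have norm at most one. Suppose that*

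$$\|D_k-I\|\le s/m,\qquad v_{k+1}=D_kv_k,\qquad\ell_k=D_k^*\ell_{k+1} \tag{3.2}$$

*for $0\le k<N$. Then there is $k\in[m,N-m]$ such that*

$$|\langle\ell_k,v_{k+j}-v_k\rangle|\le\varepsilon s,\quad|j|\le m. \tag{3.3}$$

*Proof.* Let $\theta=\min\{\theta_0,\varepsilon/3\}$, where $\theta_0$ is given by Lemma 3.2 for $\gamma_0$ and $\varepsilon/3$. Fix $s$ and $m$, and suppose that there is a counterexample for every $N$. Taking an ultraproduct, we obtain a space $Y$ with $\gamma(Y)\ge\gamma_0$ and a system satisfying (3.2) for all $k\ge0$, such that

$$\max_{|j|\le m}|\langle\ell_k,v_{k+j}-v_k\rangle|\ge\varepsilon s,\quad k\ge m. \tag{3.4}$$

Consider the sequences $x=(x_k)$ in $Y$ that satisfy $x_{k+1}=D_kx_k$ for all large $k$, with the seminorm $\lim_k\|x_k\|$. Let $Z$ be the completion of the quotient by the null space, and write $[x]$ for the class of $x$. Define contractive operators $q_k:Y\to Z$ by letting $q_ky$ be the class of the solution that starts from $y$ at time $k$. Then

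$$q_k=q_{k+1}D_k,\qquad q_kx_k=[x]\ \text{ for all large }k.$$

Let $\mathcal U$ be any free ultrafilter on $\mathbb N$. Define $\iota:Z\to Y_{\mathcal U}$ and $q:Y_{\mathcal U}\to Z^{**}$ by

$$\iota[x]=(x_k)_{\mathcal U},\qquad q(y_k)_{\mathcal U}=w^*\text{-}\lim_{\mathcal U}q_ky_k.$$

Both are contractive, and $q\iota$ is the canonical embedding. By Lemma 2.2, $\gamma(Z^{**})=\gamma(Z)\ge\gamma_0$.

Fix $1\le j\le m$ and put $P_k=D_{k+j-1}\cdots D_k$, so that $\|P_k-I\|\le s$. Define contractive operators $G,H:Z\to Z^{**}$ by

$$G[x]=w^*\text{-}\lim_{\mathcal U}q_kx_{k+j},\qquad H[x]=w^*\text{-}\lim_{\mathcal U}q_{k+j}x_k.$$

For large $k$ we have $x_{k+j}=P_kx_k$, and always $q_k=q_{k+j}P_k$. Hence, for large $k$,

$$
\begin{aligned}
q_kx_{k+j}-[x]&=q_k(P_k-I)x_k,\\
q_kx_{k+j}+q_{k+j}x_k-2[x]&=q_{k+j}(P_k-I)^2x_k.
\end{aligned}
$$

So the extensions of $G$ and $H$ to $Z^{**}$ satisfy the hypotheses of Lemma 3.2, and $\|G-I\|\le\varepsilon s/3$.

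The formula $\ell[x]=\lim_k\langle\ell_k,x_k\rangle$ defines $\ell\in Z^*$ with $\|\ell\|\le1$ and $\ell\circ q_k=\ell_k$. Evaluating $(G-I)[v]$ at $\ell$ gives

$$\Big|\lim_{\mathcal U}\langle\ell_k,v_{k+j}-v_k\rangle\Big|\le\varepsilon s/3.$$

Since $\mathcal U$ is arbitrary, $\limsup_k|\langle\ell_k,v_{k+j}-v_k\rangle|\le\varepsilon s/3$. Furthermore,

$$|\langle\ell_k-\ell_{k+j},v_{k+j}-v_k\rangle|=|\langle\ell_{k+j},(P_k-I)^2v_k\rangle|\le s^2\le\varepsilon s/3.$$

Thus $\limsup_k|\langle\ell_k,v_{k-j}-v_k\rangle|\le2\varepsilon s/3$. These two bounds, for $1\le j\le m$, contradict (3.4). ■

A Lipschitz mapping into a general Banach space need not be differentiable anywhere. We use the following substitute for a derivative.

**Lemma 3.4.** *Let $X_C=X$, let $F:C\to X$ be Lipschitz, and let $y_0,y_1\in C$ and $r>0$. There is a bounded linear operator $D:X\to X^{**}$ such that*

(1) *$D(y_1-y_0)=Fy_1-Fy_0$;*

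(2) *for each $x\in\operatorname{span}(C-C)$, the vector $Dx$ lies in the weak$^*$ closed convex hull of the quotients*

$$\frac{F(y+\sigma x)-Fy}{\sigma},\qquad y,\ y+\sigma x\in C,\quad0<\sigma\le r,\quad\operatorname{dist}(y,[y_0,y_1])\le r. \tag{3.5}$$

*Proof.* We may assume that $C$ is not a point. Let $\Omega\subset C$ be a finite set with at least two points that contains $y_0$ and $y_1$, and let $\Pi$ be its convex hull. Take a smooth probability density $\psi$ on the affine hull of $\Pi$, compactly supported in the relative interior of $\Pi$. For $0<\kappa<1$ with $\kappa\operatorname{diam}\Pi\le r$, set

$$F_\kappa(y)=\int F((1-\kappa)y+\kappa z)\,\psi(z)\,dz.$$

This convolution is defined and smooth in a relative neighbourhood of $\Pi$. On $\operatorname{span}(\Omega-\Omega)$ define

$$D_\Omega=\frac1{1-\kappa}\int_0^1F_\kappa'(y_0+\lambda(y_1-y_0))\,d\lambda.$$

Each $D_\Omega x$ is a limit of averages of quotients (3.5). In particular, $\|D_\Omega\|$ is at most the Lipschitz constant of $F$. Also

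$$D_\Omega(y_1-y_0)=\frac{F_\kappa(y_1)-F_\kappa(y_0)}{1-\kappa}.$$

Choose $\kappa$ so small that this vector is within $1/|\Omega|$ of $Fy_1-Fy_0$.

Now take the pointwise weak$^*$ limit of $D_\Omega$ along an ultrafilter that contains all tails of the directed family of sets $\Omega$. The limit is linear and bounded on $\operatorname{span}(C-C)$ and satisfies (1) and (2). Extend it to $X$ by continuity. ■

We can now prove the main estimate.

**Theorem 3.5.** *For each $\gamma_0>1$ there is a nonincreasing function $\omega:[0,\infty)\to[0,1]$, with $\omega(t)\to0$ as $t\to\infty$, that has the following property. Let $C$ be a nonempty closed convex subset of a real Banach space with $\gamma(X_C)\ge\gamma_0$. Let $T:C\to C$ be a pseudocontraction such that $A=I-T$ is Lipschitz with constant $K\ge1$. Then*

$$\|AS(t)x\|\le\|Ay\|+\omega(Kt)\big(\|Ax\|+K\|x-y\|\big),\quad x,y\in C,\ t\ge0. \tag{3.6}$$

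*In particular, $\|AS(t)x\|\to d(T)$ for every $x\in C$.*

*Proof.* By translating $C$ we may assume that $X=X_C$. Replacing $T$ by $(1-1/K)I+T/K$ rescales time and reduces the problem to $K=1$. By a dilation we may assume that $\|Ax\|+\|x-y\|\le1$. Let $\omega(t)$ be the supremum of $(\|AS(t)x\|-\|Ay\|)^+$ over all data normalized in this way. By Lemma 2.1, $\omega$ is nonincreasing and bounded by one. It remains to show that $\omega(t)\to0$.

Suppose instead that $\omega(t)>2\varepsilon>0$ for all $t$. For each $n$, choose normalized data whose trajectory $u_n(t)=S_n(t)x_n$ satisfies

$$\|u_n'(n^2)\|>\|A_ny_n\|+2\varepsilon.$$

Note that $\|u_n'\|\le1$ and that $u_n'$ is Lipschitz with constant one. Put $b=2/\varepsilon$. Since

$$\|u_n(t+b)-u_n(t)\|\le\|S_n(b)x_n-x_n\|\le2+b\|A_ny_n\|,$$

we have

$$\|u_n'(t)\|\ge\frac{\|u_n(t+b)-u_n(t)\|}{b}+\varepsilon,\quad0\le t\le n^2. \tag{3.7}$$

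*Step 1: a limiting chord length with a point of strict concavity.* The function

$$\Psi_n(t)=\int_0^\infty e^{-a}\|u_n(t+a)-u_n(t)\|\,da$$

is nonincreasing and takes values in $[0,1]$. Hence $\Psi_n(\tau_n)-\Psi_n(\tau_n+n)\le1/n$ for some $\tau_n\in\{0,n,\dots,(n-1)n\}$. Replace $u_n$ by $u_n(\tau_n+\cdot)$. Then (3.7) still holds at $t=0$.

By the Arzelà–Ascoli theorem, along a subsequence $\|u_n(t+a)-u_n(t)\|$ converges locally uniformly on $[0,\infty)^2$. The limit is continuous and nonincreasing in $t$, and its integral against $e^{-a}\,da$ does not depend on $t$. So the limit itself does not depend on $t$:

$$\|u_n(t+a)-u_n(t)\|\to\varphi(a),\quad t,a\ge0. \tag{3.8}$$

By (3.7) and Lemma 2.1(2),

$$\varphi(a)\ge a\varphi(b)/b+\varepsilon a-a^2/2.$$

Put $c=\varepsilon/(2b)$. The function $a\mapsto\varphi(a)-a\varphi(b)/b-ca(b-a)$ vanishes at $0$ and $b$, and is positive for small $a>0$. Fix a point $a\in(0,b)$ at which it attains its maximum over $[0,b]$. Then

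$$\varphi(a+s)+\varphi(a-s)-2\varphi(a)\le-2cs^2,\quad0<s\le\min\{a,b-a\}. \tag{3.9}$$

*Step 2: the linear system.* Let $\theta$ be given by Lemma 3.3 for $\gamma_0$ and $c/4$. Fix $0<s\le\min\{\theta,a,b-a\}$ and an integer $m\ge8/c$, and put $h=s/m$. Let $N$ be given by Lemma 3.3. Fix $\eta\in(0,1)$ with

$$N(3b+4)\eta\le h.$$

None of these numbers depends on $n$. We now suppress the index $n$ and put, for $0\le k\le N$,

$$t_k=a+kh,\qquad p_k=u(t_k),\qquad z_k=u(t_k-a),\qquad w_k=p_k-z_k.$$

For $k<N$, apply Lemma 3.4 with

$$F=S(h),\qquad y_1=p_k,\qquad y_0=p_k-\eta w_k,\qquad r=\eta.$$

Extend the resulting operator to an operator $D_k$ on $Y=X^{**}$. By Lemmas 2.1 and 2.2,

$$\|D_k\|\le1,\qquad\|D_k-I\|\le h,\qquad\gamma(Y)\ge\gamma_0.$$

Put $v_0=u'(t_0)$ and $v_{k+1}=D_kv_k$. Let $\ell_N\in X^*\subset Y^*$ satisfy $\|\ell_N\|\le1$ and $\langle\ell_N,w_N\rangle=\|w_N\|$, and put $\ell_k=D_k^*\ell_{k+1}$. Then (3.2) holds.

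*Step 3: the vectors $v_k$ follow the velocity.* Let $x=u'(t_k)=Tp_k-p_k\in C-C$, and let $y,\sigma$ be as in (3.5). Since $\|w_k\|\le b$, we have $\|y-p_k\|\le(1+b)\eta$ and $\|Ay\|\le2+b$. Lemma 2.1 gives

$$
\begin{aligned}
\|S(h)(y+\sigma x)-S(h)S(\sigma)y\|&\le\sigma\|y-p_k\|+\tfrac12\sigma^2\|Ay\|,\\
\|S(\sigma)S(h)y-S(h)y+\sigma AS(h)y\|&\le\tfrac12\sigma^2\|Ay\|,\\
\|AS(h)y-Ap_{k+1}\|&\le\|y-p_k\|.
\end{aligned}
$$

So every quotient (3.5) is within $(3b+4)\eta$ of $u'(t_{k+1})$. Balls of $X^{**}$ are convex and weak$^*$ closed, so the same is true of $D_ku'(t_k)$. Summing these errors,

$$\|v_k-u'(t_k)\|\le h,\quad0\le k\le N. \tag{3.10}$$

*Step 4: the functionals $\ell_k$ norm the chords.* By Lemma 3.4(1),

$$\eta D_kw_k=w_{k+1}-\big(S(h)(p_k-\eta w_k)-S(h)z_k\big).$$

The vector in parentheses has norm at most $(1-\eta)\|w_k\|$. Therefore

$$\|w_k\|\ge\langle\ell_k,w_k\rangle\ge\frac{\langle\ell_{k+1},w_{k+1}\rangle-(1-\eta)\|w_k\|}{\eta}.$$

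By (3.8), $\|w_k\|\to\varphi(a)$ as $n\to\infty$, for each $k$. Since $\eta$ and $N$ are fixed, backward induction from $k=N$ gives

$$\langle\ell_k,w_k\rangle\to\varphi(a),\quad0\le k\le N. \tag{3.11}$$

*Step 5: the contradiction.* For $m\le k\le N-m$, put

$$\Delta_k=u(t_k+s)+u(t_k-s)-2u(t_k).$$

From (3.8), (3.9) and (3.11) we obtain, as $n\to\infty$,

$$
\begin{aligned}
\langle\ell_k,\Delta_k\rangle&\le\|u(t_k+s)-z_k\|+\|u(t_k-s)-z_k\|-2\langle\ell_k,w_k\rangle\\
&\le-2cs^2+o(1).
\end{aligned} \tag{3.12}
$$

This is uniform in $k$, since there are finitely many indices.

On the other hand, $\Delta_k=\int_0^s\big(u'(t_k+\sigma)-u'(t_k-\sigma)\big)d\sigma$. By (3.10) and the Lipschitz continuity of $u'$,

$$\Big\|\Delta_k-h\sum_{j=1}^m(v_{k+j}-v_{k-j})\Big\|\le4sh\le\tfrac12cs^2.$$

For each $n$, Lemma 3.3 supplies an index $k$ with $|\langle\ell_k,v_{k+j}-v_k\rangle|\le cs/4$ for $|j|\le m$. For this index, $|\langle\ell_k,\Delta_k\rangle|\le cs^2$. This contradicts (3.12) for large $n$. ■

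**Remark 3.6.** Suppose in addition that $Fix(T)\neq\emptyset$. Then $Fix(S(1))=Fix(T)$. Indeed, if $S(1)x=x$, then $\|Ax\|=\|AS(n)x\|\to0$.

## 4. MANN'S ALGORITHM AND ITS CONVERGENCE

We now return to (1.1).

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$ with $\gamma(X_C)>1$. (This holds if $\gamma(X)>1$ and $C$ lies in no closed hyperplane.) Let $T:C\to C$ be a Lipschitz pseudocontraction, and let $(x_n)$ be generated by (1.1) with $\sum\alpha_n=\infty$.*

(1) *If $\sum\alpha_n^2<\infty$, then $\|x_n-Tx_n\|\to d(T)$.*

(2) *If $C$ is bounded, with diameter $\delta$, then for all $m\le n$,*

$$\|x_n-Tx_n\|\le\delta\Big[(1+K)\,\omega\Big(K\sum_{k=m}^{n-1}\alpha_k\Big)+\frac{K^2}2\sum_{k=m}^{n-1}\alpha_k^2\Big], \tag{4.1}$$

*where $\omega$ is the function of Theorem 3.5 for any finite $\gamma_0\in(1,\gamma(X_C)]$. In this case $\alpha_n\to0$ already implies $\|x_n-Tx_n\|\to0$.*

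*Proof.* Put $t_n=\sum_{k<n}\alpha_k$. By Lemma 2.1(2),

$$\|x_{k+1}-S(\alpha_k)x_k\|\le\tfrac12K\alpha_k^2\|Ax_k\|. \tag{4.2}$$

Since the semigroup is nonexpansive, it follows that

$$\|x_n-S(t_n-t_m)x_m\|\le\tfrac12K\sum_{k=m}^{n-1}\alpha_k^2\|Ax_k\|. \tag{4.3}$$

(1) By (4.2) and Lemma 2.1(1), $\|Ax_{k+1}\|\le(1+\frac12K^2\alpha_k^2)\|Ax_k\|$. Hence $(Ax_k)$ is bounded, and the right side of (4.3) is at most a number $\varepsilon_m$, independent of $n$, with $\varepsilon_m\to0$. Theorem 3.5 gives

$$d(T)\le\liminf_n\|Ax_n\|\le\limsup_n\|Ax_n\|\le d(T)+K\varepsilon_m.$$

Now let $m\to\infty$.

(2) Here $\|Ax\|\le\delta$ on $C$ and $d(T)=0$. So (3.6) gives $\|AS(t)x\|\le(1+K)\delta\,\omega(Kt)$, and (4.1) follows from (4.3). Suppose that $\alpha_n\to0$. Fix $\tau>0$ and, for large $n$, choose $m$ with $\tau\le t_n-t_m\le\tau+1$. Then $m\to\infty$ as $n\to\infty$, and the second sum in (4.1) tends to zero. Finally let $\tau\to\infty$. ■

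The usual convergence theorems for nonexpansive mappings now carry over.

**Theorem 4.2.** *In the setting of Theorem 4.1(1), assume that $Fix(T)\ne\emptyset$.*

(1) *If $T$ maps bounded sets to relatively compact sets, then $(x_n)$ converges strongly to a fixed point of $T$.*

(2) *If $X$ is reflexive with Opial's property, or uniformly convex with a Fréchet differentiable norm, then $(x_n)$ converges weakly to a fixed point of $T$.*

*Proof.* By Theorem 4.1, $Ax_n\to0$. By (4.2), $\lim_n\|x_n-x^*\|$ exists for every $x^*\in Fix(T)$.

In case (1), a subsequence of $(x_n)$ converges strongly to a fixed point. Hence so does the whole sequence.

For (2), put $F=S(1)$. Then $Fix(F)=Fix(T)$ by Remark 3.6, and $\|x_n-Fx_n\|\le\|Ax_n\|\to0$. If $X$ is reflexive with Opial's property, every weak cluster point of $(x_n)$ is fixed by Lemma 2.3(1). Opial's property and the existence of the limits above exclude two distinct cluster points.

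In the uniformly convex case, fix $m$ and apply Lemma 2.3(2) on the invariant set $\{x\in C:\|x-x^*\|\le\|x_m-x^*\|\}$. Let $z_m\in Fix(T)$ be the weak limit of the means starting from $x_m$. Since $\|AS(t)x_m\|\to0$, for each fixed $i$ we have

$$F^kx_m-\frac1i\sum_{l<i}F^{k+l}x_m\to0\quad\text{as }k\to\infty.$$

Hence $F^kx_m\rightharpoonup z_m$, and then $S(t)x_m\rightharpoonup z_m$. By (4.3), every weak cluster point of $(x_n)$ is within $\varepsilon_m$ of $z_m$. Letting $m\to\infty$ shows that the cluster point is unique and belongs to the closed set $Fix(T)$. ■

We next show that $\gamma(X)$ is the exact threshold. Call a norm $|\cdot|$ on $X$ a *$\lambda$-renorming* if $\|x\|\le|x|\le\lambda\|x\|$ for all $x$.

**Theorem 4.3.** *Let $X$ be a real Banach space with $\dim X\ge2$, and let $\lambda\ge1$.*

(1) *If $\lambda<\gamma(X)$, then in every $\lambda$-renorming the conclusions of Theorem 4.1 hold for all Lipschitz pseudocontractions of closed convex sets that lie in no closed hyperplane.*

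(2) *If $\lambda>\gamma(X)$, then some $\lambda$-renorming admits a bounded linear pseudocontraction $T:X\to X$ with $Fix(T)=\{0\}$, and a point $x_0$, such that $\inf_n\|x_n-Tx_n\|>0$ for every choice of $(\alpha_n)$ in (1.1).*

*Proof.* (1) By (1.3), $\gamma(X,|\cdot|)\ge\gamma(X)/\lambda>1$.

(2) Choose $U,V$ with $VU=I$ and $\lambda_0=\|U\|\|V\|<\lambda$. Let $\rho$ be the rotation of $\ell_2^2$ through a right angle. For $\kappa>0$ put

$$B=U\rho V+\kappa(I-UV).$$

Then $B$ is injective and $e^{-tB}=e^{-\kappa t}I+U(e^{-t\rho}-e^{-\kappa t}I)V$. Therefore

$$\|e^{-tB}\|\le e^{-\kappa t}+\lambda_0|e^{it}-e^{-\kappa t}|\le\lambda_0+\min\{\lambda_0t,\ (1+\lambda_0)e^{-\kappa t}\}.$$

For large $\kappa$, the right side is at most $\lambda$ for all $t\ge0$. So $|x|=\sup_{t\ge0}\|e^{-tB}x\|$ is a $\lambda$-renorming in which every $e^{-tB}$, $t\geq 0$, is contractive. Then $(I+rB)^{-1}=\int_0^\infty e^{-t}e^{-trB}dt$ is contractive for $r>0$. Thus $T=I-B$ satisfies (2.1), and $Fix(T)=\{0\}$.

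Take $x_0=U\xi_0$ with $\xi_0\neq0$. Then $x_n=U\xi_n$, where $\xi_{n+1}=(I-\alpha_n\rho)\xi_n$, so $\|\xi_n\|_2\ge\|\xi_0\|_2$. Hence

$$\|x_n-Tx_n\|=\|U\rho\xi_n\|\ge\|\xi_0\|_2/\|V\|.\qquad■$$

In finite dimensions the infimum in (1.3) is attained, so $\gamma(X)>1$ just means that $X$ has no contractively complemented Euclidean plane. The following criterion gives many infinite-dimensional examples. See [24, Section 1.d] for convexity and concavity of lattices.

**Proposition 4.4.** *Let $X$ be a real Banach lattice that is $p$-convex with constant one for some $p\in(2,\infty)$, or $q$-concave with constant one for some $q\in(1,2)$. Then $\gamma(X)>1$.*

*Proof.* The dual of a $q$-concave lattice is $q/(q-1)$-convex with the same constant. By Lemma 2.2(1), it suffices to treat the $p$-convex case. Let $VU=I$, and write

$$
\begin{aligned}
x_\theta&=U(\cos\theta,\sin\theta)=a\cos\theta+b\sin\theta,\\
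f_\theta&=V^*(\cos\theta,\sin\theta)=f\cos\theta+g\sin\theta.
\end{aligned}
$$

Then $f(a)=g(b)=1$. Fix $s\in(0,\pi/2)$ and put

$$M_\theta=\Big(\frac{|x_{\theta+s}|^p+|x_{\theta-s}|^p}2\Big)^{1/p},\qquad m_s(\theta)=\Big(\frac{|\cos(\theta+s)|^p+|\cos(\theta-s)|^p}2\Big)^{1/p}.$$

By $p$-convexity, $\|M_\theta\|\le\|U\|$. By Kakutani's theorem, the ideal generated by $|a|+|b|$ is lattice isomorphic to a space $C(\Omega)$, on which $f$ and $g$ act as measures. Hence

$$\|U\|\|V\|\ge\langle|f_\theta|,M_\theta\rangle\ge\int_\Omega\operatorname{sgn}(x_\theta)M_\theta\,df_\theta. \tag{4.4}$$

At a point of $\Omega$ where $(a,b)=r(\cos\beta,\sin\beta)$, the integrand equals $r\chi(\theta-\beta)$. Here $\chi=\operatorname{sgn}(\cos)\,m_s$ is an even function. The means over $\theta$ of $r\chi(\theta-\beta)\cos\theta$ and $r\chi(\theta-\beta)\sin\theta$ are therefore $\kappa(s)a/2$ and $\kappa(s)b/2$, where

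$$\kappa(s)=\frac1\pi\int_0^{2\pi}|\cos\theta|\,m_s(\theta)\,d\theta.$$

Averaging (4.4) over $\theta$ gives $\|U\|\|V\|\ge\kappa(s)$. So $\gamma(X)\ge\kappa(s)$.

By convexity, $m_s(\theta)\ge|\cos\theta|\cos s$. If $\cos\theta\ne0$, Taylor's formula gives

$$\lim_{s\downarrow0}\frac{m_s(\theta)-|\cos\theta|\cos s}{s^2}=\frac{(p-1)\sin^2\theta}{2|\cos\theta|}.$$

Fatou's lemma yields $\liminf_{s\downarrow0}(\kappa(s)-\cos s)/s^2\ge(p-1)/2>1/2$. Thus $\kappa(s)>1$ for small $s$. ■

**Example 4.5.** Proposition 4.4 applies to the following real spaces:

- $L_p(\mu)$ with $1\le p\le\infty$ and $p\ne2$, and $C(\Omega)$;
- the mixed-norm spaces $L_p(L_r)$ with $p,r\in(2,\infty]$ or $p,r\in[1,2)$;
- the $p$-convexification of any Banach lattice, for $p>2$. This includes the Lorentz spaces $\Lambda_{w,p}$ with decreasing weight $w$, and the Orlicz spaces with the Luxemburg norm for which $t\mapsto\Phi(t^{1/p})$ is convex.

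**Remark 4.6.** Theorem 4.1 does not reduce to the nonexpansive case by averaging $T$ with the identity. On $\ell_p^2$, $1<p<\infty$, let $\rho$ be the rotation through a right angle and put

$$A=\rho+cI,\qquad c=-\min_{\|x\|=1}\langle\rho x,Jx\rangle.$$

Then $T=I-A$ is a pseudocontraction. At a minimizing $x$ we have $\langle Ax,Jx\rangle=0$ and $Ax\ne0$. By strict convexity, $\|x-\alpha Ax\|>1$ for all $\alpha>0$. So no mapping $(1-\alpha)I+\alpha T$ with $\alpha>0$ is nonexpansive.

**Remark 4.7.** The condition on $C$ cannot be omitted. The span of $\cos$ and $\sin$ in $L_p(0,2\pi)$ is a Euclidean plane, and the example of [4] can be placed in it. Real scalars are also essential: every complex line in a complex space is a contractively complemented Euclidean plane.

Two points remain open. Our function $\omega$ comes from compactness arguments, and we have no explicit bound for it. Also, when $\gamma(X)=1$, Theorem 4.3 gives failure in arbitrarily small renormings, but makes no claim about the original norm.

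## 5. AN ANCHORED ALGORITHM AND ITS CONVERGENCE

To obtain strong convergence without compactness, fix an anchor $v\in C$ and consider

$$w_{n+1}=\mu_nv+(1-\mu_n)\big[(1-\alpha_n)w_n+\alpha_nTw_n\big],\quad w_0\in C. \tag{5.1}$$

For $v=0$ this is the explicit algorithm (3.17) of [5], which is shown there to fail in the Euclidean plane when $\mu_n\to0$ and $\alpha_n\to1$. The convergence theorem of [8] uses small steps and requires the ratio of the two parameters to vary slowly. When $\gamma(X_C)>1$, no condition on this variation is needed.

**Theorem 5.1.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth Banach space, with $\gamma(X_C)>1$. Let $T:C\to C$ be a Lipschitz pseudocontraction with $Fix(T)\ne\emptyset$. Assume that $(\alpha_n),(\mu_n)\subset(0,1)$ satisfy*

(i) $\sum\mu_n=\infty$;

(ii) $\mu_n/\alpha_n\to0$ *and* $\alpha_n^2/\mu_n\to0$.

*Then the sequence generated by (5.1) converges strongly to a fixed point of $T$.*

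*Proof.* The assumptions imply $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $x^*\in Fix(T)$. By Lemma 2.1(2),

$$w_{n+1}=\mu_nv+(1-\mu_n)S(\alpha_n)w_n+e_n,\qquad\|e_n\|\le\tfrac12K^2\alpha_n^2\|w_n-x^*\|. \tag{5.2}$$

For large $n$ we have $K^2\alpha_n^2\le\mu_n$, and hence

$$\|w_{n+1}-x^*\|\le\mu_n\|v-x^*\|+(1-\tfrac12\mu_n)\|w_n-x^*\|.$$

So $(w_n)$ is bounded. It follows that $\|e_n\|=o(\mu_n)$ and $\|w_{n+1}-S(\alpha_n)w_n\|=o(\alpha_n)$.

Put $t_n=\sum_{k<n}\alpha_k$. Fix $\tau>0$ and, for large $n$, choose $m$ with $\tau\le t_n-t_m\le\tau+1$. Summing the errors as in (4.3) gives $\|w_n-S(t_n-t_m)w_m\|\to0$. By (3.6) with $y=x^*$,

$$\limsup_n\|Aw_n\|\le2K\omega(K\tau)\sup_k\|w_k-x^*\|.$$

Letting $\tau\to\infty$, we obtain $Aw_n\to0$.

Apply Lemma 2.3(3) to $F=S(1)$. By Remark 3.6, it gives $z\in Fix(T)$ with $\limsup_n\langle v-z,J(w_n-z)\rangle\le0$. From (5.2) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$, we get

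$$\|w_{n+1}-z\|^2\le(1-\mu_n)\|w_n-z\|^2+2\mu_n\Big\langle v-z+\frac{e_n}{\mu_n},\,J(w_{n+1}-z)\Big\rangle.$$

Lemma 2.4 now shows that $w_n\to z$. ■

**Remark 5.2.** One may take $\alpha_n=(n+2)^{-2/5}$ and $\mu_n=c_n(n+2)^{-3/5}$, with an arbitrary sequence $(c_n)\subset[\frac12,1]$. The limit $z$ is the image of $v$ under the sunny nonexpansive retraction onto $Fix(T)$. Outside Hilbert spaces, this need not be the fixed point nearest to $v$.
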